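# Emulating the Kernel-Informed Policy in Gaussian Process Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembles of Gaussian processes (GPs) are used in Bayesian optimization (BO), level set estimation (LSE) and Bayesian active learning (BAL) to avoid committing to one kernel. We ask how closely an ensemble can match the best policy that is told the kernel. We assume a finite domain, Gaussian noise at a bounded signal-to-noise ratio, and an objective drawn from one of $M$ known GP priors. The loss may be any average of pointwise Lipschitz losses. For $1\le B\le T$, we prove that one policy with $T+B$ queries matches any kernel-informed adaptive policies with $T$ queries, up to excess risk $\tilde O(MT/B^{3/2})$. No loss gap is assumed, no factor multiplies the informed risk, and the domain size enters only through logarithms. For a constructed regression task with $M\ge2$, we prove a matching lower bound, up to logarithms, when $(MT^2)^{2/5}\le B\le cT/\ln(MT)$. The results concern queries, not computation.

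## 1 Introduction

In BO, LSE and BAL, a GP surrogate decides where an expensive function is evaluated next. The kernel determines which evaluations look informative, so a wrong kernel can waste the budget before the mistake is noticed.

Aravindan, Sriram, Dasarathy and Bodas [1] treat all three tasks with one method, HACK, which weights candidate kernels as experts. Their analysis assumes that one expert leads all others by a fixed loss gap in every round. The weights then concentrate, and the acquisition function approaches that expert's.

Two questions remain. What happens without a gap? And how does an ensemble compare with the *best possible* use of the right kernel, which may plan far ahead? Running each kernel's own policy costs $MT$ queries. We show that, when the objective is drawn from one of the candidates, an additive overhead suffices.

Existing guarantees for unknown GP priors mostly bound cumulative regret through the maximum information gain $\gamma_T$. Ziomek et al. [2] obtain $\tilde O(\sqrt{MT\max_m\gamma_T^m})$ by elimination. Sandberg and Haghir Chehreghani [3] correct and improve the analysis of the ensemble Thompson sampler of Lu et al. [4]. Wang [5] analyzes GP-UCB with fitted Matérn parameters. For general bandit learners, Afshar et al. [6] compete with the best base learner's regret bound up to a factor of order $M$. For worst-case functions in a kernel's unit ball, Liu and Singh [7] show that optimal cumulative regret cannot be attained at two smoothness levels at once. None of these works gives an additive comparison with the informed Bayes-optimal policy.

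Several ingredients below are classical. Designing experiments to separate models goes back to Box and Hill [8], and Yousefi et al. [9] study it for GPs. Subsampling a quadratic statistic also underlies the simulation of quantum queries by Aaronson and Ambainis [10]. Matching innovations is the Knothe–Rosenblatt coupling. Conditioning on random coordinates to weaken correlations is known as pinning [11]. The new step is to pin according to the evolving law of the informed policy's final decision, while hiding the pinned values from that policy.

### Contributions:

- **An emulation theorem.** In the setting of Section 2, arbitrary adaptive informed policies can be matched with $B\le T$ extra queries and excess risk $\tilde O(MT/B^{3/2})$ (Theorem 4.1 and Corollary 4.2).
- **A lower bound.** Over our class of tasks, the dependence on $M$, $T$ and $B$ is optimal up to logarithms in the range stated in the abstract (Theorem 4.3).
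- **Applications.** The bound holds for simple regret in BO, margin-weighted error in LSE and mean absolute error in BAL (Sections 5–7).

## 2 Background

### 2.1 Gaussian Processes

Let $\mathcal X$ have $N$ points. Expert $m\in\{1,\dots,M\}$ is a prior $P_m=\mathcal N(\mu_m,K_m)$ on $\mathbb R^{\mathcal X}$.

**Assumption 1.** The objective $f$ is drawn from $P_{m^*}$ for an unknown $m^*$. A query at $x$ returns $f(x)$ plus independent $\mathcal N(0,1)$ noise. For a constant $V\ge1$, we have $|\mu_m(x)|\le V$ and $K_m(x,x)\le V$ for all $m,x$.

For queries $S=(x_1,\dots,x_n)$ with observations $y$, take the Cholesky factorization $\Sigma_m=K_m(S,S)+I=L_mL_m^\top$. Define the innovations and regression vectors
$$z^m=L_m^{-1}(y-\mu_m(S)),\qquad v^m(x)=L_m^{-1}K_m(S,x).$$
After $t$ queries, the posterior mean is $\mu_m+\sum_{r\le t}z_r^mv_r^m$ and the posterior covariance is $K_{m,t}=K_m-\sum_{r\le t}v_r^m(v_r^m)^\top$. The function $v_t^m$ depends only on $x_1,\dots,x_t$. Under $P_m$, the $z_t^m$ are independent standard normals, even for adaptive queries.

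A *design* is a vector $\omega\in[0,\infty)^{\mathcal X}$ with mass $|\omega|=\sum_x\omega(x)$. We identify it with a diagonal matrix, and identify a multiset with its counts. Put
$$\Gamma_m(\omega)=\omega^{1/2}(I+\omega^{1/2}K_m\omega^{1/2})^{-1}\omega^{1/2}.$$
For positive $\omega$ this is $(\omega^{-1}+K_m)^{-1}$. Hence $\Gamma_m$ increases with $\omega$, and $\Gamma_m(r\omega)\preceq r\Gamma_m(\omega)$ for $r\ge1$. For a multiset, $g^\top\Gamma_m(S)g=g(S)^\top\Sigma_m^{-1}g(S)$.

### 2.2 Sequential Decision Tasks

A *task* assigns to each decision $a$ a probability measure $\nu_a$ on $\mathcal X$ and a loss $\ell(a,x,u)$. The loss is 1-Lipschitz in $u$, and $\ell(a,x,0)$ is bounded below. A policy $\pi$ makes adaptive, possibly randomized queries and then outputs a decision $\hat a$. Its risk is
$$\mathrm{Risk}_m(\pi)=\mathbb E\,\ell(\hat a,\hat x,f(\hat x)),\qquad f\sim P_m,\quad \hat x\sim\nu_{\hat a}.$$

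### 2.3 Exponential Weights and Concentration

Let $\Lambda=C_0\ln(2MNT)$ with $C_0$ large, and let $\delta=e^{-\Lambda}$. Constants may depend on $V$. We write $A\lesssim A'$, or $A=\tilde O(A')$, for $A\le C\Lambda^CA'$.

A quantity or probability is *negligible* if it is at most $C(MNT\Lambda)^C\delta^c$, with $C,c>0$ independent of $C_0$. We choose $C_0$ so that all negligible terms below are $\lesssim1/T$.

Given initial weights $\lambda$, we update weights $w$ by Hedge with log loss and learning rate one. When $m^*\sim\lambda$, this is the posterior of $m^*$. We use five facts.

**(F1)** Split the run into batches, each chosen from the past. Let $\beta_m$ be the Bhattacharyya distance between the predictive laws of $m$ and $m^*$ for a batch. Outside a negligible event, $w(m^*)\ge\delta$ throughout, and $\sum\beta_m\le2\Lambda$ over the completed batches whenever $w(m)\ge\delta$.

The first claim follows by stopping when $w(m)$ first falls below $\delta$. The second is Ville's inequality for the martingale $e^{\sum\beta_m}\sqrt{\text{likelihood ratio}}$.

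**(F2)** Let $Z$ be a square-integrable martingale started at zero. Let $[\![Z]\!]$ be the sum of its realized and predictable quadratic variations. Then $\exp(\theta Z-\theta^2[\![Z]\!]/2)$ is a supermartingale [12]. A union bound over dyadic $\theta$ shows that, outside a negligible event, $|Z|\lesssim[\![Z]\!]^{1/2}+1/T$ whenever $[\![Z]\!]$ is polynomially bounded.

**(F3)** If $p_t$ is a martingale of probability vectors on at most $MN$ points, then $\sum_x\sup_tp_t(x)\le C\Lambda^2$ outside a negligible event.

Indeed, the running sum has jumps at most one. By Doob's inequality, its expected increase after any stopping time is at most $1+\ln(MN)$. Each further increase of $C\Lambda$ therefore has conditional probability at most $1/2$.

**(F4)** Let $n_i$ be Poisson counts with predictable means $\eta_i$, and let $\phi_i\in\mathbb R^N$ be predictable with $|\phi_i|^2\le V$. Outside a negligible event, at all times,
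$$\sum n_i\le2\sum\eta_i+\Lambda,\qquad \sum\eta_i\phi_i\phi_i^\top\preceq2\sum n_i\phi_i\phi_i^\top+2V\Lambda I.$$
Both are Chernoff bounds. For the second, Lieb's theorem makes $\operatorname{tr}\exp(\sum(\eta_i/2-n_i)\phi_i\phi_i^\top/V)$ a supermartingale [13].

**(F5)** Let $z$ be a standard Gaussian vector conditioned on a convex subset of an affine subspace. Then $\mathbb P(|Y\cdot(z-\mathbb Ez)|>u|Y|)\le2e^{-u^2/2}$ for every fixed $Y$ [14].

## 3 Methodology

Let $\pi_1,\dots,\pi_M$ be informed policies with $T$ queries each. We first remove all disagreements between experts that are cheap to test. We then run one informed policy on a *virtual* objective, whose observations are built from real ones.

Set $B_0=B/(C\Lambda^2)$ with $C$ large, and $s=2\lceil B_0/M\rceil$. Let $\kappa$ be the least power of two that is at least $\max(1,B_0)$.

### 3.1 Screening

From now on, $\mu_m,K_m$ denote the current posteriors during screening, and afterwards the posteriors at its end. Let $\mathcal A=\{m:w(m)\ge\delta\}$, likewise frozen when screening ends. With $\Delta=K_m-K_o$, define
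$$\chi_{om}(\omega)=\operatorname{tr}\big(\Gamma_o(\omega)\Delta\Gamma_m(\omega)\Delta\big)+(\mu_m-\mu_o)^\top\Gamma_o(\omega)(\mu_m-\mu_o),$$
$$J(\omega)=\frac1{|\mathcal A|}\sum_{o,m\in\mathcal A}\chi_{om}(\omega).$$

> **Algorithm 1: Screening**
> 1. While some multiset $S$ has $|S|\le s$ and $J(S)>|S|/s$, query it and update the weights and posteriors. Stop before exceeding $B/2$ queries.
> 2. Draw $\hat m\sim w$. Initialize the virtual GP at $(\mu_{\hat m},K_{\hat m})$.

### 3.2 Virtual Queries

Rounds $t=1,2,\dots$ count queries after screening, and $w_t$ denotes the weights after round $t$.

> **Algorithm 2: Virtual query at $x_t$**
> 1. Query $f$ at $x_t$. Compute each innovation $z_t^m$ and update the weights.
> 2. Draw $m_t\sim w_t$ and set $z_t=z_t^{m_t}$.
> 3. Return the virtual predictive mean plus $z_t$ times the virtual predictive standard deviation, noise included. Update the virtual GP with this answer.
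>
> If all $T+B$ real queries have been used, replace steps 1–2 by a fresh draw $z_t\sim\mathcal N(0,1)$.

### 3.3 Pinning

Encode a run of $\pi_{\hat m}$ on the virtual GP by independent uniform variables $U_0,\dots,U_{T+1}$:

- $U_0$ is the policy's random seed.
- $U_j$, for $1\le j\le T$, is the predictive quantile of its $j$th answer, given its own earlier answers.
- $U_{T+1}$ draws $\hat x\sim\nu_{\hat a}$.

We *announce* these variables one binary digit at a time. Let $p$ be the law of $\hat x$ given the digits announced so far. Let $q(x)$ be the least number $2^j/N$, with $j\ge0$, that is at least every value $p(x)$ has taken.

We maintain a design $\zeta$, initially zero. To *raise* $\zeta$, make an independent Poisson number of virtual queries at each point, with mean equal to the increase there. These queries are *pins*. Their answers update the virtual GP, but are neither announced nor shown to $\pi_{\hat m}$.

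> **Algorithm 3: Emulation (task-agnostic)**
> 1. Run Algorithm 1.
> 2. Raise $\zeta$ successively to $q,2q,4q,\dots,\kappa q$.
> 3. From now on, raise $\zeta$ to $\kappa q$ after every announced digit.
> 4. Announce $U_0$. For $j=1,\dots,T$, make the virtual query requested by $\pi_{\hat m}$ and announce $U_j$.
> 5. Fix the policy's decision $\hat a$ as the output. Then announce $U_{T+1}$.

Each digit is a fair coin, so it at most doubles $p$ and $q$. Since $q$ takes finitely many values, there are only finitely many raises.

### 3.4 Computational Complexity

Screening searches over multisets, and computing $p$ requires the law of the informed policy's future behavior. We make no claim about running time.

## 4 Theoretical Analysis

Throughout, Assumption 1 holds, the task is as in Section 2.2, and the risks $\mathrm{Risk}_m(\pi_m)$ are finite. Let $1\le B\le T$ and
$$\rho=MT/B^{3/2}.$$

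**Theorem 4.1.** *For any initial weights $\lambda$, Algorithm 3 is a policy $\pi^\lambda$ with at most $T+B$ queries, and*
$$\Big|\sum_m\lambda_m\big(\mathrm{Risk}_m(\pi^\lambda)-\mathrm{Risk}_m(\pi_m)\big)\Big|\lesssim\rho.$$

**Corollary 4.2.** *There is one randomized policy $\pi$ with at most $T+B$ queries such that $\mathrm{Risk}_m(\pi)\le\mathrm{Risk}_m(\pi_m)+\tilde O(\rho)$ for every $m$.*

*Proof.* Let $\varepsilon$ be the bound in Theorem 4.1. The finite vectors of excess risks form a convex set, by randomization, and they are uniformly bounded below. Apply the minimax theorem over weights whose entries are all at least $\eta$. It gives one policy with weighted excess at most $2\varepsilon$ for all such weights. For small $\eta$, each coordinate is then at most $3\varepsilon$. ∎

**Theorem 4.3.** *There is an absolute constant $c_0>0$ with the following property. Let $M\ge2$ and $(MT^2)^{2/5}\le B\le c_0T/\ln(MT)$. There are $M$ zero-mean priors with $V=1$ on at most $2MT$ points, a task, and $T$-query policies $\pi_m$, such that every policy $\pi$ with $T+B$ queries satisfies*
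$$\max_m\big(\mathrm{Risk}_m(\pi)-\mathrm{Risk}_m(\pi_m)\big)\ge\frac{c_0\,\rho}{\ln(MT)}.$$

The proof of Theorem 4.3 is in Appendix A.5. For Theorem 4.1, draw $m^*\sim\lambda$. The first lemma says that the informed policy behaves exactly as it would with the right kernel.

**Lemma 4.4.** *Draw $f'$ from the final virtual posterior. Then $(\hat m,f',\hat a,\hat x)$ has the law obtained by drawing $m\sim\lambda$ and running $\pi_m$ on a sample from $P_m$.*

*Proof.* Let $y_t$ be the real observation. Given the observed past, $(m_t,y_t)$ has the same law as $(m^*,y_t)$. So $z_t$ is standard normal and independent of that past.

The virtual answers are therefore distributed as noisy evaluations of $f'\sim\mathcal N(\mu_{\hat m},K_{\hat m})$. Given the screening data, $(\hat m,f')$ has the law of $(m^*,f)$. Finally, $\pi_{\hat m}$ sees neither the screening data nor the pins. ∎

Since $\hat x$ is drawn after $\hat a$ is fixed, it also has law $\nu_{\hat a}$ given $(f,\hat a)$. It thus suffices to prove
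$$\mathbb E|f(\hat x)-f'(\hat x)|\lesssim\rho.\tag{1}$$
Both $\max|f|$ and $\max|f'|$ have second moment $\lesssim1$, so negligible events can be discarded. If $B_0<M$, then $1\lesssim\rho$ and (1) is immediate. We assume $B_0\ge M$ from here on. The next four lemmas are proved in Appendices A.1–A.4.

**Lemma 4.5.** *Outside a negligible event, screening ends because no multiset qualifies. In that case, every design with $|\omega|\ge1$ satisfies*
$$J(\omega)\le C\big(|\omega|/s+|\omega|^2/s^2\big).$$

Let $\zeta_t=\kappa_tq_t$ be the design in force at round $t$, including any raise in progress. *Stage $i$* consists of the rounds with $\kappa_t=2^i$. Let $\omega_i$ be the counts of all rounds through stage $i$, plus the last $\zeta_t$ of that stage.

**Lemma 4.6.** *Outside a negligible event, the real budget suffices, and every $m\in\mathcal A$ has final posterior variance $\lesssim1/\kappa$ at $\hat x$. Moreover, for all $m\in\mathcal A$, all rounds and all stages,*
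$$\|\zeta_t^{1/2}K_{m,t-1}\zeta_t^{1/2}\|_{\rm op}\le4V\Lambda,\qquad J(\omega_i)\lesssim2^i\rho^2.\tag{2}$$

Let $\mathcal G_t$ contain the screening data, $\hat m$, and the digits and Poisson draws available when $x_t$ is selected. It excludes the answers to pins.

Let $n$ be the last round up to which the first bound in (2) and the size bounds (5) of Appendix A.2 hold. Set $n=0$ if screening was cut off or $\hat m\notin\mathcal A$. Then $\{n\ge t\}\in\mathcal G_t$, and (2) holds surely for the run truncated at $n$. Outside a negligible event, nothing is truncated.

Because $\mathbb P(\hat x=x\mid\mathcal G_t)\le q_t(x)$, every nonnegative $\mathcal G_t$-measurable function $F$ satisfies
$$\mathbb EF(\hat x)\le\mathbb E\Big[\kappa_t^{-1}\sum_x\zeta_t(x)F(x)\Big].\tag{3}$$
This inequality lets us handle an arbitrary adaptive policy. We first use it to show that the experts' regression vectors agree at $\hat x$.

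**Lemma 4.7.** *Let $D(x)^2=\sum_{t\le n}\max_{m,m'\in\mathcal A}(v_t^m(x)-v_t^{m'}(x))^2$. Then $\mathbb ED(\hat x)^2\lesssim\rho^2$.*

Their innovations must also have nearly the same effect there. Write
$$v=v^{\hat m},\qquad W_t^m(x)=\sum_{r\le t}z_r^mv_r(x),\qquad\mathcal A_t=\{m\in\mathcal A:w_t(m)\ge\delta\}.$$

**Lemma 4.8.** *There is a random function $X\ge0$ with $\mathbb EX(\hat x)^2\lesssim\rho^2$ such that, outside a negligible event, for all $x$,*
$$\max_{t\le n}\max_{m,m'\in\mathcal A_t}|W_t^m(x)-W_t^{m'}(x)|\lesssim X(x),$$
$$\sum_{t\le n}\max_{m,m'\in\mathcal A_t}(z_t^m-z_t^{m'})^2v_t(x)^2\lesssim X(x)^2.$$

*Proof of Theorem 4.1.* Let $\mu'$ be the final virtual posterior mean, and $\mu^*$ the final real posterior mean under $m^*$. By Lemma 4.6 and $1/\kappa\lesssim\rho^2$, we may replace $f',f$ in (1) by $\mu',\mu^*$.

Put $\bar z_t=\sum_mw_t(m)z_t^m$. Summation by parts gives
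$$\mu'-\mu^*=(\mu_{\hat m}-\mu_{m^*})+\Big(\sum_mw_n(m)W_n^m-W_n^{m^*}\Big)+Z_1-Z_2+Z_3,\tag{4}$$
where
$$Z_1=\sum_{t\le n}(z_t-\bar z_t)v_t,\qquad Z_3=\sum_{t\le n}z_t^{m^*}(v_t-v_t^{m^*}),$$
$$Z_2=\sum_{t\le n}\sum_m\big(w_t(m)-w_{t-1}(m)\big)W_{t-1}^m.$$

Experts outside $\mathcal A_t$ contribute negligibly to these sums and to their quadratic variations. Indeed, by Ville's inequality, a weight below $\delta$ later exceeds $\sqrt\delta$ with probability at most $\sqrt\delta$. All $z_t^m$ and $W_t^m(x)$ are polynomially bounded outside a negligible event, since $\Sigma_m\succeq I$ and the observations are $\lesssim1$.

The first term of (4) is $\lesssim s^{-1/2}\lesssim\rho$ everywhere, because $J(\{x\})\le1/s$. The second is $\lesssim X$ by Lemma 4.8.

For fixed $x$, each $Z_j(x)$ is a martingale. For $Z_1$, condition on the observation before drawing $m_t$. For $Z_2$, use the observed history. For $Z_3$, add $m^*$ to that history. Let
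$$\Omega=\sum_{t\le n}\big(\|w_t-w_{t-1}\|_1^2+\mathbb E_{t-1}\|w_t-w_{t-1}\|_1^2\big).$$
Pinsker's inequality and the entropy chain rule give $\mathbb E\Omega\le4\ln M$. Up to negligible terms and events,
$$[\![Z_1]\!]\lesssim X^2,\qquad[\![Z_2]\!]\lesssim\Omega X^2,\qquad[\![Z_3]\!]\lesssim D^2.$$
By (F2) and a union bound over $x$,
$$|\mu'(\hat x)-\mu^*(\hat x)|\lesssim\rho+(1+\sqrt\Omega)X(\hat x)+D(\hat x).$$
Cauchy–Schwarz and Lemmas 4.7–4.8 now give (1). ∎

## 5 Bayesian Optimization

Let a decision be a point $a$, with $\nu_a$ the point mass at $a$ and $\ell(a,x,u)=-u$. Risk then differs from expected simple regret by a term that no policy affects. Let $r_m^*(T)$ be the infimum of expected simple regret under $P_m$ over all $T$-query policies. Apply Corollary 4.2 to policies that nearly attain these infima.

**Corollary 5.1.** *Under Assumption 1, for $1\le B\le T$, one policy with $T+B$ queries satisfies, for every $m$,*
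$$\mathbb E_m[\max f-f(\hat a)]\le r_m^*(T)+\tilde O(MT/B^{3/2}).$$

*Remark.* Fix $V$ and $\gamma\in(0,1)$. Suppose $\ln(MN)$ is polylogarithmic in $T$ and $r_m^*(T)\ge MT^{-1/2+\gamma}$. Taking $B=T^{1-\gamma/3}$ gives regret at most $(1+o(1))r_m^*(T)$ with $(1+o(1))T$ queries. Thus even the leading constant of the informed optimum is retained. The same remark applies to the next two tasks.

## 6 Level Set Estimation

Fix a threshold $h$ and a probability measure $\nu$, and let $S_h=\{x:f(x)\ge h\}$. A decision is a set $a$. Take $\nu_a=\nu$ and $\ell(a,x,u)=-\mathbf 1\{x\in a\}(u-h)$. Adding $\mathbb E\int(f-h)_+d\nu$ to the risk gives the margin-weighted error $\mathbb E\int_{a\triangle S_h}|f-h|\,d\nu$.

**Corollary 6.1.** *Under Assumption 1, for $1\le B\le T$, one policy with $T+B$ queries has, under every $P_m$, margin-weighted error at most the informed $T$-query optimum plus $\tilde O(MT/B^{3/2})$.*

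## 7 Bayesian Active Learning

A decision is a function $a$ on $\mathcal X$. Take a fixed test distribution $\nu_a=\nu$ and $\ell(a,x,u)=|u-a(x)|$.

**Corollary 7.1.** *Under Assumption 1, for $1\le B\le T$, one policy with $T+B$ queries has, under every $P_m$, mean absolute error at most the informed $T$-query optimum plus $\tilde O(MT/B^{3/2})$.*

## 8 Conclusion

When the objective comes from one of finitely many GP priors, an ensemble can emulate any informed policy without a loss gap and without identifying the kernel. In the range of Theorem 4.3, the worst-case price over our task class is $MT/B^{3/2}$, up to logarithms.

The lower bound uses a constructed task, so an individual task such as LSE may admit a better rate. The guarantee is for Algorithm 3 and does not cover HACK itself. Efficient implementation, noise-free observations and objectives outside the dictionary are not addressed.

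## Appendix A. Proofs

### A.1 Proof of Lemma 4.5

**Termination.** Take $o=m^*$, which lies in $\mathcal A$ by (F1). For a queried multiset $S$, let $\xi_j$ be the eigenvalues of $\Sigma_o^{-1}\Sigma_m$. The trace in $\chi_{om}(S)$ equals $\sum_j(\xi_j-1)^2/\xi_j$. With $d=(\mu_m-\mu_o)(S)$,
$$\beta_m=\tfrac14d^\top(\Sigma_o+\Sigma_m)^{-1}d+\tfrac12\sum_j\ln\frac{1+\xi_j}{2\sqrt{\xi_j}}\ge c\min(1,\chi_{om}(S)).$$

If all $\chi_{om}(S)\le1$, then all the $\Sigma_m$ with $m\in\mathcal A$ are within a constant factor of $\Sigma_o$. The triangle inequality in coordinates whitened by $\Sigma_o$ then gives $J(S)\le C\sum_m\chi_{om}(S)$. In either case,
$$\sum_{m\in\mathcal A}\min(1,\beta_m)\ge c|S|/s.$$
By (F1), each expert contributes at most $2\Lambda+1$ to these sums in total. Screening therefore uses at most $CM\Lambda s$ queries and never reaches its cutoff.

**Larger designs.** Suppose first that $|\omega|=j\le s/2$ is an integer. Let $S_1,S_2$ be independent samples, each of $j$ independent points from $\omega/j$. We have
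$$g^\top\Gamma_m(S_1)g=\sup_u\{2u^\top g(S_1)-|u|^2-u^\top K_m(S_1,S_1)u\}.$$
Taking $u_i=h(x_i)$ shows that its expectation is at least
$$2\sum\omega hg-(1+V)\sum\omega h^2-(\omega h)^\top K_m(\omega h).$$
Maximizing over $h$ gives $\mathbb E\Gamma_m(S_1)\succeq\Gamma_m(\omega)/(1+V)$.

The trace in $\chi_{om}(S_1+S_2)$ is at least $\operatorname{tr}(\Gamma_o(S_1)\Delta\Gamma_m(S_2)\Delta)$. By independence and the stopping rule,
$$J(\omega)\le(1+V)^2\,\mathbb EJ(S_1+S_2)\le Cj/s.$$
For a general design, round its mass up to an integer. If this exceeds $s/2$, scale the design down to mass $s/2$ and use $J(r\omega)\le r^2J(\omega)$ for $r\ge1$. ∎

### A.2 Proof of Lemma 4.6

Initially $|q|\le3$. By (F3), $|q|\le C\Lambda^2$ throughout. The scalar bound in (F4) then gives
$$t+|\zeta_t|\le\begin{cases}C\Lambda\kappa_t,&\kappa_t<\kappa,\\T+C\Lambda^2\kappa,&\kappa_t=\kappa.\end{cases}\tag{5}$$
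By the choice of $B_0$, the real budget suffices.

Fix $m$ and write $K_m(x,x')=\phi_x^\top\phi_{x'}$. Then $K_{m,t}(x,x')=\phi_x^\top\Pi_t^{-1}\phi_{x'}$, where $\Pi_t=I+\sum_{r\le t}\phi_{x_r}\phi_{x_r}^\top$. After each completed raise, (F4) gives
$$\sum_x\zeta(x)\phi_x\phi_x^\top\preceq2V\Lambda\,\Pi_t,$$
so $\|\zeta^{1/2}K_{m,t}\zeta^{1/2}\|_{\rm op}\le2V\Lambda$.

During the first raise, this norm is at most its trace, which is at most $3V$. Each later raise at most doubles $\zeta$. This proves the first bound in (2). At the end $q(\hat x)\ge1$, which gives the variance bound.

For the second bound, combine (5) with Lemma 4.5. Before the last stage,
$$2^{-i}J(\omega_i)\lesssim1/s+\kappa/s^2\lesssim M^2/B\le\rho^2.$$
In the last stage, $J(\omega_i)/\kappa\lesssim T^2/(s^2\kappa)\lesssim\rho^2$. ∎

### A.3 Proof of Lemma 4.7

The following identities are algebraic, so we may treat the realized query sequence $S$ as fixed. For $o,m\in\mathcal A$, put
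$$R=L_o^{-1}L_m,\qquad Q^{om}=R-I,\qquad\Delta=K_m-K_o.$$
We have $R-R^{-\top}=L_o^{-1}\Delta(S,S)L_m^{-\top}$. The matrix $R$ is lower triangular with positive diagonal, and $|r-1|\le|r-1/r|$ for $r>0$. Hence
$$\|Q^{om}\|_F^2\le\chi_{om}(S).\tag{6}$$

Let $S_t=(x_1,\dots,x_t)$, and let $g_t(x)$ be entry $t$ of $L_m^{-1}\Delta(S,x)$. Its residual under expert $o$'s regression is
$$e_t(x)=g_t(x)-K_o(x,S_t)\big(K_o(S_t,S_t)+I\big)^{-1}g_t(S_t).$$

Consider the covariance between $z_t^m$ and the error of expert $o$'s time-$t$ posterior mean at $x$. It is zero under $o$, and it equals $v_t^m(x)-R_{tt}v_t^o(x)$ under $m$. By bilinearity, the difference of these two covariances is $e_t(x)$. Thus
$$v_t^m-v_t^o=Q_{tt}^{om}v_t^o+e_t.$$

Let $t$ lie in stage $i$. Since $v_t^o(v_t^o)^\top\preceq K_{o,t-1}$, (2) gives $\sum_x\zeta_t(x)v_t^o(x)^2\lesssim1$. The Schur complement formula and (2) give
$$g_t^\top\Gamma_o(\omega_i)g_t\ge g_t^\top\Gamma_o(S_t+\zeta_t)g_t\ge e_t^\top(\zeta_t^{-1}+K_{o,t})^{-1}e_t\ge\frac{\sum_x\zeta_t(x)e_t(x)^2}{1+4V\Lambda}.$$
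Over the rounds through stage $i$, we also have $\sum_tg_tg_t^\top\preceq\Delta\Gamma_m(\omega_i)\Delta$. Together with (6), this yields
$$\sum_{t\in\text{stage }i}\sum_x\zeta_t(x)\big(v_t^m(x)-v_t^o(x)\big)^2\lesssim\chi_{om}(\omega_i).$$

The maximum over pairs in the definition of $D$ is at most $4|\mathcal A|^{-1}\sum_{o,m}(v_t^m-v_t^o)^2$. Applying (3) to each round, and then (2), gives
$$\mathbb ED(\hat x)^2\lesssim\mathbb E\sum_i2^{-i}J(\omega_i)\lesssim\rho^2.\qquad∎$$

### A.4 Proof of Lemma 4.8

Innovations depend on the hidden answers, so (3) does not apply to them directly. We replace their differences by $\mathcal G$-measurable vectors that are no longer and have nearly the same effect at every point.

**Step 1: plausible experts have close innovations.** Predictive variances lie in $[1,1+V]$, and all $|z_t^{m^*}|\lesssim1$ outside a negligible event. The formula for $\beta_m$ in A.1, applied to a single round, gives $(z_t^m-z_t^{m^*})^2\lesssim\beta_m$. By (F1),
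$$|(z^m-z^{m^*})_{\le t}|^2\lesssim1\qquad\text{for }m\in\mathcal A_t.$$
By (F3), it follows that
$$\sum_t\sum_{m\in\mathcal A_t}w_t(m)(z_t^m-z_t^{m^*})^2\lesssim\sum_m\sup_tw_t(m)\lesssim1.$$

The inner sum is the conditional mean of $(z_t-z_t^{m^*})^2\mathbf 1\{m_t\in\mathcal A_t\}$ over the draw of $m_t$. These variables are $\lesssim1$, so the multiplicative Chernoff bound for adapted sequences bounds their sum by $\tilde O(1)$. Also, $m_t\in\mathcal A_t$ for all $t$ outside a negligible event. Therefore
$$|(z^m-z)_{\le t}|\lesssim1\qquad\text{for all }t\le n,\ m\in\mathcal A_t.\tag{7}$$

**Step 2: a linear representation.** Put $b^{om}=L_o^{-1}(\mu_m-\mu_o)(S)$, so that $z^o-z^m=b^{om}+Q^{om}z^m$. Let $b^m,Q^m$ be the averages of $b^{om},Q^{om}$ over $o\in\mathcal A$. Then
$$z^m-z^{m'}=b^{m'}-b^m+Q^{m'}z^{m'}-Q^mz^m.\tag{8}$$
Jensen's inequality, (6), $\Sigma_o\succeq I$ and $J(\{x\})\le1/s$ give, for the first $t$ rounds,
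$$\sum_m\|Q^m\|_F^2\le J(S_t),\qquad\sum_m|b^m|^2\le(1+V)t/s.\tag{9}$$

**Step 3: measurable replacements.** Let $I\subseteq\{1,\dots,n\}$ be a dyadic interval with last round $e$. Set $\hat z=\mathbb E[z_{\le e}\mid\mathcal G_e]$. The vectors
$$Y_I^m(x)=\sum_{t\in I}v_t(x)Q^m_{t,\cdot}\in\mathbb R^e,\qquad\bar c_I^{mm'}=\big(b^{m'}-b^m+(Q^{m'}-Q^m)\hat z\big)_I$$
are $\mathcal G_e$-measurable.

Query locations depend on virtual answers only through announced digits. Given $\mathcal G_e$, those digits fix some answers and confine at most one more to an interval. The answers are affine in $z_{\le e}$, so (F5) applies. Outside a negligible event, for all $I,m,x$,
$$|Y_I^m(x)\cdot(z_{\le e}-\hat z)|\lesssim|Y_I^m(x)|.\tag{10}$$

Fix a sufficiently large $\tau\lesssim1$. Let $c_I^{mm'}$ be the minimum-norm element of the closed convex set
$$\Big\{c\in\mathbb R^I:\ |(c-\bar c_I^{mm'})\cdot v_I(x)|\le\tau\big(|Y_I^m(x)|+|Y_I^{m'}(x)|\big)\ \text{ for all }x\Big\}.$$
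Sum $|c_{I'}^{mm'}|^2$ over the dyadic intervals $I'$ of the same length that end no later than $I$. Put $\tilde c_I^{mm'}=c_I^{mm'}$ if this sum is at most $\tau^2$, and $\tilde c_I^{mm'}=0$ otherwise. These vectors are $\mathcal G_e$-measurable, and surely
$$\sum_I|\tilde c_I^{mm'}|^2\lesssim1.\tag{11}$$

Suppose $m,m'\in\mathcal A_t$ for some $t\ge e$. By (7), (8) and (10), the vector $(z^m-z^{m'})_I$ lies in the convex set. So $c_I^{mm'}$ is no longer than it, and the same holds for earlier intervals. By (7), the truncation does not occur. Hence
$$|(z^m-z^{m'})_I\cdot v_I(x)|\le|\tilde c_I^{mm'}\cdot v_I(x)|+2\tau\big(|Y_I^m(x)|+|Y_I^{m'}(x)|\big).\tag{12}$$

**Step 4: the function $X$.** Call $I$ *steady for $x$* if $\kappa_t$ and $q_t(x)$ are constant on it. With $m,m'$ ranging over $\mathcal A$, define
$$X(x)^2=\sum_{I\text{ steady for }x}\Big[\sum_{m,m'}\big(\tilde c_I^{mm'}\cdot v_I(x)\big)^2+\sum_m|Y_I^m(x)|^2\Big].$$
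Both $\kappa_t$ and $q_t(x)$ are monotone and take $O(\Lambda)$ values. Every prefix of rounds therefore splits into $O(\Lambda^2)$ dyadic intervals that are steady for $x$. Every singleton is also steady. So (12) proves both displayed bounds of the lemma.

It remains to bound $\mathbb EX(\hat x)^2$. If $I$ starts at round $r$, then $\sum_{t\in I}v_tv_t^\top\preceq K_{\hat m,r-1}$. By (2), for every $c\in\mathbb R^I$,
$$\sum_{x:\,I\text{ steady for }x}\zeta_e(x)\,(c\cdot v_I(x))^2\lesssim|c|^2.$$
Apply this to $\tilde c_I^{mm'}$ and to each column of $Q^m_{I,\cdot}$, and use (3) at round $e$. We obtain
$$\mathbb EX(\hat x)^2\lesssim\mathbb E\sum_i2^{-i}\sum_{I\subseteq\text{stage }i}\Big[\sum_{m,m'}|\tilde c_I^{mm'}|^2+\sum_m\|Q^m_{I,\cdot}\|_F^2\Big].$$

The $Q$ terms total $\lesssim\rho^2$, by (9) and (2). In the last stage, the $\tilde c$ terms total $\lesssim M^2/\kappa\lesssim\rho^2$, by (11).

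In earlier stages no digit has been announced, so $\hat z=0$. Since $\bar c_I^{mm'}$ belongs to the convex set, $|\tilde c_I^{mm'}|\le|(b^{m'}-b^m)_I|$. By (9) and (5), these terms total $\lesssim M/s\lesssim\rho^2$. ∎

### A.5 Proof of Theorem 4.3

The learner must reconstruct one block of points, of its own choosing, and a few weak side values. Only the true expert's block also reveals the side values. Finding that block and measuring the side values directly are both expensive.

**Parameters.** Let $c$ be a small absolute constant and $l=\ln(MT)$. Set
$$H=B/c,\quad k=\Big\lfloor\Big(\frac{cMT}{lH}\Big)^2\Big\rfloor,\quad\alpha^2=k/T,\quad\varepsilon^2=ck/H,\quad\theta=30\varepsilon T/H.$$
For small $c_0$, the range of $B$ gives
$$M\le H\le cT,\qquad1\le k\le c^2H,\qquad\theta\le1,\qquad\varepsilon\ge c'\rho/l,$$
with $c'>0$ depending only on $c$. It also gives $\theta(B/T+\alpha^2)=O(c)\varepsilon$.

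Choose unit vectors $u_1,\dots,u_T\in\mathbb R^k$ with
$$\alpha^2\sum_xu_xu_x^\top\succeq(1-O(c))I,\qquad\langle u_x,u_{x'}\rangle^2\le Cl/k\quad(x\ne x').$$
Normalized random sign vectors have both properties with positive probability. This follows from Hoeffding's inequality and the singular value bound for matrices with sub-Gaussian rows [15, Theorem 4.6.1].

**Priors and task.** There are $k$ side points and $M$ blocks of $T$ points. Let $g,g_1,\dots,g_M\sim\mathcal N(0,I_k)$ and $\eta_{jx}\sim\mathcal N(0,1)$ be independent. Under $P_m$, side point $i$ has value $\varepsilon g(i)$, and
$$f(j,x)=\begin{cases}\alpha\langle u_x,g\rangle+\sqrt{1/2}\;\eta_{jx},&j=m,\\ \alpha\langle u_x,g+3g_j\rangle+\sqrt{1/2-9\alpha^2}\;\eta_{jx},&j\ne m.\end{cases}$$
Call the blocks $j\ne m$ *masked*.

A decision consists of a block and predicted values. Its measure puts half its mass uniformly on that block and half uniformly on the side points. The loss is absolute error, multiplied by $\theta$ on the block. We measure risk in units of $\frac12\sqrt{2/\pi}$, so that it is expressed through posterior standard deviations.

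The informed policy queries each point of block $m$ once. Its posterior precision for $g$ is at least $(5/3-O(c))I$. Its risk is therefore at most
$$\theta/\sqrt3+\varepsilon\big(\sqrt{3/5}+O(c)\big).$$

**Risk of an uninformed policy.** Reveal $m$ after the last query. Let $j^\circ$ be the most queried block, with $n^\circ$ queries. Condition on $g$ and all the $g_j$, and use convexity. The block part of the risk is then at least
$$\theta\big((2+n^\circ/T)^{-1/2}-O(\alpha^2)\big).$$

If $\Pi$ is the posterior precision of $g$, the side part is at least $\varepsilon(\operatorname{tr}\Pi/k)^{-1/2}$. The blocks are independent given $g$, so the contributions to $\operatorname{tr}\Pi$ add:

- The prior contributes $k$.
- Any one query contributes at most $\max(\varepsilon^2,\alpha^2)$, so $2H$ queries contribute $O(c)k$.
- A whole masked block contributes at most $k/9$.
- Block $m$, with query counts $n_x$, contributes $\alpha^2\sum_xn_x/(1+n_x/2)\le(2/3+O(c))k$.

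There are three cases.

1. If $n^\circ<T-H$, the block part loses more than $2\varepsilon$ and the side part gains less than $\varepsilon$. The excess is at least $\varepsilon$.
2. If $n^\circ\ge T-H$ and $j^\circ\ne m$, the excess is at least $\varepsilon(\sqrt{9/10}-\sqrt{3/5}-O(c))\ge0.15\varepsilon$.
3. If $n^\circ\ge T-H$ and $j^\circ=m$, the excess is at least $-O(c)\varepsilon$.

It remains to show that case 3 has probability at most $0.7$ for some $m$.

**Finding the block is hard.** For this step, give the policy $g$ and noise-free answers, and subtract $\alpha\langle u_x,g\rangle$. An unmasked block then has independent $\mathcal N(0,1/2)$ values. A masked block has the same marginals, squared covariances at most $C\alpha^4l/k$, and covariance matrix at least $I/3$.

Put $r=\lceil20H/M\rceil$. After at most $r$ queries in a masked block, the explained variance at any unqueried point is at most $\sigma^2=Cr\alpha^4l/k$. Until that point is queried, its conditional mean is a martingale with conditionally Gaussian increments and total variance at most $\sigma^2$. So the expected maximum squared conditional mean over unqueried points is at most $Cl\sigma^2$.

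By the chain rule, the Kullback–Leibler divergence from the masked to the unmasked law, for $r$ adaptive queries, is at most
$$Crl\sigma^2=Cr^2kl^2/T^2=O(c^2).$$

Let $P_0$ be the law with every block masked. Let $E_j$ be the event that block $j$ is among the first $\lfloor M/10\rfloor+1$ blocks to receive an $(r+1)$th query. This event depends on at most $r$ answers from block $j$. Pinsker's inequality therefore gives $P_j(E_j)\le P_0(E_j)+0.1$.

Since $\sum_jP_0(E_j)\le M/10+1\le0.6M$, some $m$ has $P_m(E_m)\le0.7$. Case 3 implies $E_m$, because block $m$ then receives more than $r$ queries and all other blocks together receive at most $2H$.

For this $m$, the expected excess is at least $(0.045-O(c))\varepsilon$. Since $\varepsilon\ge c'\rho/l$, the theorem follows. ∎
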